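\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Closed-Form Solution of\\ Probabilistic Contrastive Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic contrastive principal component analysis (PCPCA) fits a low-rank-plus-noise Gaussian model that favors a foreground dataset over a background dataset. Li, Jones, and Engelhardt introduced the method and gave its estimator in closed form. The standard derivations of such formulas either compare stationary points or rely on a trace rearrangement inequality. We give a proof that does neither. Once the trailing eigenvalues of the data matrix and of the model covariance are raised to suitable levels, global optimality follows from two lines of elementary inequalities. The proof allows an indefinite data matrix and repeated eigenvalues, and it identifies every maximizer. The maximum likelihood formula of probabilistic PCA is a special case.
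\end{abstract}

\section{Introduction}
Principal component analysis (PCA, \citealt{hotelling1933}) summarizes a dataset by the leading eigenvectors of its covariance matrix. Probabilistic PCA (PPCA, \citealt{roweis1998,tipping1999}) obtains the same directions by maximizing a Gaussian likelihood. Contrastive PCA (CPCA, \citealt{abid2018}) looks for directions along which a foreground dataset varies much and a background dataset varies little. \citet{li2020} combined the two in probabilistic contrastive PCA (PCPCA). Their main result, Theorem~3 of that paper, expresses the maximizer of a ratio of likelihoods through one eigendecomposition and recovers PPCA and CPCA from it.

The formula is simple, but the problem behind it is not convex, and the matrix that plays the role of the sample covariance can have negative eigenvalues. The derivation of \citet{li2020} produces a solution of the first-order conditions without comparing it with the other solutions. It can be completed by either of the two methods familiar from PPCA. The shorter one, which goes back to \citet{theobald1975a}, puts the work into a trace rearrangement inequality and its equality case.

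In this paper we replace that step by one line, Equation~\eqref{eqn:chain}, which uses only the fact that a product of two positive semidefinite matrices has nonnegative trace. This line bounds the rank-constrained objective by an \emph{unconstrained} Gaussian objective, and $x\geq1+\log x$ finishes the argument. The directions, their variances, and the noise variance are all handled at once. The theorem is due to \citet{li2020}; our contribution is the proof.

We first recall the three methods and the earlier proofs. We then describe the construction, state the theorem, and compare the arguments. The Appendix contains complete proofs, which rely on no cited result.

\section{Background}
Throughout, $1\leq d<D$ and $q=D-d$. We write $|A|$ for the determinant of $A$, and $E\preceq F$ when $F-E$ is positive semidefinite. The foreground data $X$ are $x_1,\dots,x_n\in\RR^D$, and the background data $Y$ are $y_1,\dots,y_m\in\RR^D$. Put $C_X=\frac1n\sum_ix_ix_i^\top$ and $C_Y=\frac1m\sum_jy_jy_j^\top$.

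\subsection{Probabilistic PCA (PPCA)}\label{sec:PPCA}
PPCA treats the observations as independent draws from $N(0,A)$, where
\[
A=WW^\top+\sigma^2I,\qquad W\in\RR^{D\times d},\quad\sigma^2>0.
\]
Maximizing the likelihood $p(X|W,\sigma^2)$ is the same as minimizing
\begin{equation}\label{eqn:L}
L(A)=\log|A|+\tr(A^{-1}S)
\end{equation}
with $S=C_X$. There are two standard ways to do this.

The first finds the stationary points and then determines which selection of eigenvectors is best \citep{tipping1999}. \citet[Proposition~2]{khamaru2018} argue in this way for factor analysis.

The second uses a symmetric form of the trace inequality of \citet{vonneumann1937}. If $a_i$ and $s_i$ are the eigenvalues of $A$ and $S$ in decreasing order, then
\begin{equation}\label{eqn:rearr}
\tr(A^{-1}S)\geq\sum_{i=1}^D\frac{s_i}{a_i},
\end{equation}
with equality exactly when $A$ and $S$ have a common orthonormal eigenbasis in this order \citep{theobald1975a,theobald1975b}. A scalar minimization remains. \citet[Section~21.3]{younes2024} gives a textbook treatment of PPCA that likewise reduces to a scalar problem, and \citet{shikhaliev2019} give a short derivation for a known or bounded noise level. Inequality~\eqref{eqn:rearr} also holds for indefinite $S$, and this route is the simplest earlier one that we know.

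\subsection{Contrastive PCA (CPCA)}
Given $\gamma'\geq0$, CPCA \citep{abid2018} selects the column space of a matrix $V\in\RR^{D\times d}$ that maximizes $\tr\left(V^\top(C_X-\gamma'C_Y)V\right)$ subject to $V^\top V=I$.

\subsection{Probabilistic CPCA (PCPCA)}
Given $\gamma\geq0$, PCPCA \citep{li2020} applies the PPCA model to both datasets and maximizes the relative likelihood
\begin{equation}\label{eqn:PCPCA}
\frac{p(X|W,\sigma^2)}{p(Y|W,\sigma^2)^\gamma}
\end{equation}
over $W\in\RR^{D\times d}$ and $\sigma^2>0$. Let $C=\sum_ix_ix_i^\top-\gamma\sum_jy_jy_j^\top$ have eigenvalues $\lambda_1\geq\dots\geq\lambda_D$. We make the two assumptions of \citet[Remark~1]{li2020}:
\begin{equation}\label{eqn:assume}
n-\gamma m>0,\qquad\sum_{i=d+1}^D\lambda_i>0.
\end{equation}
With $S=C/(n-\gamma m)$, the logarithm of \eqref{eqn:PCPCA} is $-\frac{n-\gamma m}{2}\left(D\log2\pi+L(A)\right)$. So PCPCA also minimizes \eqref{eqn:L}, for a symmetric matrix $S$ that may be indefinite.

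\section{A closer look at the PCPCA objective}\label{sec:look}

\subsection{Two elementary inequalities}
We use two classical facts. The second solves the unconstrained Gaussian likelihood problem \citep[see][]{anderson1985}. Their short proofs are included in Appendix~\ref{pf:lemma}.

\begin{lemma}\label{lem:basic}
Let $E,F,B,T$ be symmetric $D\times D$ matrices.
\begin{enumerate}
\item[(a)] If $E,F\succeq0$, then $\tr(EF)\geq0$, with equality only if $EF=0$.
\item[(b)] If $B,T$ are positive definite, then $\tr(B^{-1}T)\geq D+\log|B^{-1}T|$, with equality only if $B=T$.
\end{enumerate}
\end{lemma}

\subsection{Raising the trailing eigenvalues}
Write $S=U\diag(s_1,\dots,s_D)U^\top$ with $U$ orthogonal and $s_i=\lambda_i/(n-\gamma m)$. Set
\[
c=s_d,\qquad\tau=\frac1q\sum_{i=d+1}^Ds_i,\qquad\text{so that}\quad c\geq\tau>0.
\]
On the data side, raise the last $q$ eigenvalues of $S$ to $c$:
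\[
T=U\diag(s_1,\dots,s_d,c,\dots,c)U^\top.
\]
Then
\begin{equation}\label{eqn:T}
T\succeq cI,\qquad T-S\succeq0,\qquad\tr(T-S)=q(c-\tau).
\end{equation}

On the model side, take any $(W,\sigma^2)$ and a singular value decomposition $W=V\Omega R$. Here $V\in\RR^{D\times d}$ has orthonormal columns, $\Omega$ is diagonal with nonincreasing nonnegative entries, and $R\in\mathrm{O}(d)$. Let $P=I-VV^\top$, a projection of rank $q$. Raise the last $q$ eigenvalues of $A$ to a level $b\geq\sigma^2$:
\[
A=V(\Omega^2+\sigma^2I)V^\top+\sigma^2P,\qquad B=V(\Omega^2+\sigma^2I)V^\top+bP.
\]
Then
\begin{equation}\label{eqn:B}
A^{-1}\preceq\sigma^{-2}I,\qquad A^{-1}-B^{-1}=(\sigma^{-2}-b^{-1})P\succeq0.
\end{equation}

Replacing $S$ by $T$ increases the trace term of \eqref{eqn:L}, and then replacing $A$ by $B$ decreases it. The proof takes $b=c\sigma^2/\tau$, so that the trailing eigenvalues on both sides have their mean multiplied by $c/\tau$. For this choice the decrease is at least as large as the increase.

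\section{The PCPCA maximizer}
Let $\Lambda_d=\diag(\lambda_1,\dots,\lambda_d)$. By $U_d$ we mean any $D\times d$ matrix with orthonormal columns such that $CU_d=U_d\Lambda_d$. In particular, every choice of leading eigenvectors is allowed when eigenvalues repeat.

\begin{theorem}[{\citealt[Theorem~3]{li2020}}]\label{thm:main}
Under \eqref{eqn:assume}, the global maximizers of \eqref{eqn:PCPCA} are exactly the pairs
\begin{equation}\label{eqn:solution}
\widehat\sigma^2=\frac{\sum_{i=d+1}^D\lambda_i}{(n-\gamma m)(D-d)},\qquad
\widehat W=U_d\left(\frac{\Lambda_d}{n-\gamma m}-\widehat\sigma^2I\right)^{1/2}R,
\end{equation}
with $R\in\mathrm{O}(d)$. Moreover:
\begin{enumerate}
\item[(i)] For $\gamma=0$, these are the PPCA maximum likelihood estimates for $X$.
\item[(ii)] For fixed $\sigma^2\in(0,\lambda_d/(n-\gamma m))$, the maximizers over $W$ are exactly the matrices $\widehat W$ with $\sigma^2$ in place of $\widehat\sigma^2$. As $\sigma^2\to0$ they tend to $U_d(\Lambda_d/(n-\gamma m))^{1/2}R$, whose column space solves CPCA with $\gamma'=\gamma m/n$.
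\end{enumerate}
\end{theorem}
We prove the theorem in Appendix~\ref{pf:main}. The next remark, verified in Appendix~\ref{pf:remark}, shows that its assumptions cost no generality. The proof of the theorem does not use it.

\begin{remark}\label{rem:sharp}
If \eqref{eqn:assume} fails, then \eqref{eqn:PCPCA} has no maximizer, unless $n=\gamma m$ and $C=0$, in which case it is constant.
\end{remark}

\section{Discussion}
Both our proof and the rearrangement proof of Section~\ref{sec:PPCA} end with $x\geq1+\log x$. They differ in what comes before. The rearrangement proof must establish \eqref{eqn:rearr}. This is usually done by optimizing over doubly stochastic matrices, or by proving the maximum principle of \citet{fan1949}, applying it to a nested family of eigenspaces of $A$, and summing by parts. To find all maximizers, one must then follow the equality case through that argument. In our proof, two applications of Lemma~\ref{lem:basic}(a) take the place of these steps, and the equality conditions come out directly as matrix equations.

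The matrix $T$ is not new. The matrices $T-cI$ and $T-S$ are the positive and negative parts of $S-cI$, which form the standard dual certificate for the sum of the $d$ largest eigenvalues \citep{overton1993,alizadeh1995}. What we have not seen elsewhere is the matching change from $A$ to $B$. It lets this single certificate settle the whole likelihood problem, including the unknown noise variance.

The argument depends on isotropic noise and on a common covariance matrix for all observations. It would be interesting to know whether a similar comparison gives useful bounds for the missing-data objective of \citet{li2020}, where the covariance of the observed coordinates changes from one sample to the next.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:lemma}
\begin{proof}
(a) The trace $\tr(EF)$ is the sum of the squared entries of $E^{1/2}F^{1/2}$. If this matrix vanishes, so does $EF$.

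(b) Sum $x\geq1+\log x$ over the eigenvalues of the positive definite matrix $B^{-1/2}TB^{-1/2}$. Equality requires all of them to be $1$, that is, $B=T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
We use the notation of Section~\ref{sec:look}.

\medskip\noindent\emph{Optimality.}
The covariance $\widehat A$ of any pair \eqref{eqn:solution} equals $\diag(s_1,\dots,s_d,\tau,\dots,\tau)$ in an ordered eigenbasis of $S$. Hence $|\widehat A|=s_1\cdots s_d\,\tau^q$ and $L(\widehat A)=\log|\widehat A|+D$.

Now let $(W,\sigma^2)$ be arbitrary and take $b=c\sigma^2/\tau\geq\sigma^2$. By \eqref{eqn:T}, \eqref{eqn:B}, and Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eqn:chain}
\tr\bigl(A^{-1}(T-S)\bigr)\leq\sigma^{-2}\tr(T-S)=c\tr(A^{-1}-B^{-1})\leq\tr\bigl((A^{-1}-B^{-1})T\bigr),
\end{equation}
where both middle terms equal $q(c-\tau)/\sigma^2$. Cancel $\tr(A^{-1}T)$ from the two ends and apply Lemma~\ref{lem:basic}(b). Since $|T|=(c/\tau)^q|\widehat A|$ and $|B|=(c/\tau)^q|A|$, we get
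\begin{equation}\label{eqn:finish}
\tr(A^{-1}S)\geq\tr(B^{-1}T)\geq D+\log|B^{-1}T|=D+\log|\widehat A|-\log|A|.
\end{equation}
This says that $L(A)\geq L(\widehat A)$. So every pair \eqref{eqn:solution} is a global maximizer.

\medskip\noindent\emph{No other maximizers.}
If $L(A)=L(\widehat A)$, then equality holds throughout \eqref{eqn:chain} and \eqref{eqn:finish}, and Lemma~\ref{lem:basic} gives
\begin{equation}\label{eqn:equality}
B=T,\qquad(T-S)(\sigma^{-2}I-A^{-1})=0,\qquad(T-cI)(A^{-1}-B^{-1})=0.
\end{equation}
As $TP=BP=bP$, the third equation reads $(b-c)(\sigma^{-2}-b^{-1})P=0$. So $b=c$ or $b=\sigma^2$. In the latter case $b$ is the smallest eigenvalue of $B=T$, which is again $c$. Thus $b=c$, which means that $\sigma^2=\tau=\widehat\sigma^2$.

With $b=c$, comparing the eigenvalues of $B$ and $T$ gives $\Omega^2+\sigma^2I=\diag(s_1,\dots,s_d)$. If $c>\sigma^2$, then $\Omega$ is invertible, so $\sigma^{-2}I-A^{-1}$ has the same column space as $V$, and the second equation in \eqref{eqn:equality} gives $SV=TV$. Otherwise $c=\tau$, and $S=T$ by \eqref{eqn:T}. In both cases
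\[
SV=TV=BV=V\diag(s_1,\dots,s_d).
\]
Therefore $V$ is a choice of $U_d$, and $W=V\Omega R$ has the stated form.

\medskip\noindent\emph{PPCA and CPCA.}
For $\gamma=0$, the objective \eqref{eqn:PCPCA} is the PPCA likelihood, which proves (i).

For (ii), fix $\sigma^2<c$ and take $b=c$. The two inequalities in \eqref{eqn:chain} still hold, and the second middle term minus the first is now $q(\tau/\sigma^2-1)$. The same steps give
\[
L(A)\geq\log|A|+\tr(B^{-1}T)+q\left(\frac{\tau}{\sigma^2}-1\right)\geq\log(s_1\cdots s_d\,\sigma^{2q})+d+\frac{q\tau}{\sigma^2}.
\]
The matrices $W=U_d(\diag(s_1,\dots,s_d)-\sigma^2I)^{1/2}R$ attain this bound. Conversely, equality forces \eqref{eqn:equality}, and the argument above for $b=c>\sigma^2$ shows that $W$ has this form.

As $\sigma^2\to0$, these matrices tend to the stated limit, which has the column space of $U_d$ because $s_d>0$. Finally, $S$ is a positive multiple of $C_X-(\gamma m/n)C_Y$, and every $V$ with $V^\top V=I$ satisfies
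\[
\tr(V^\top SV)\leq\tr(V^\top TV)=\tr T-\tr(PT)\leq\tr T-qc=\tr(U_d^\top SU_d).
\]
So $U_d$ maximizes the CPCA objective.
\end{proof}

\subsection{Proof of Remark~\ref{rem:sharp}}\label{pf:remark}
\begin{proof}
Put $N=n-\gamma m$ and $t=\sum_{i>d}\lambda_i$. Maximizing \eqref{eqn:PCPCA} means minimizing $G(A)=N\log|A|+\tr(A^{-1}C)$. If $N<0$, then $G(rI)\to-\infty$ as $r\to\infty$. For $0<\varepsilon<1$, the model covariance $A_\varepsilon=(1-\varepsilon)U_dU_d^\top+\varepsilon I$ satisfies
\[
G(A_\varepsilon)=Nq\log\varepsilon+\tr\Lambda_d+t/\varepsilon.
\]
As $\varepsilon\to0$, this tends to $-\infty$ if $N>0$ and $t\leq0$, and also if $N=0$ and $t<0$.

The remaining case is $N=0$ and $t\geq0$. Here $G(rA)=G(A)/r$ for all $r>0$, so a minimizer $A$ must have $G(A)=0$. Build $T$ from $C$ in place of $S$, with $c=\lambda_d\geq0$. By Lemma~\ref{lem:basic}(a),
\[
\tr\bigl(A^{-1}(T-C)\bigr)\leq(qc-t)/\sigma^2\leq c\tr(A^{-1}P),
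\]
so $\tr\bigl(A^{-1}(T-cP)\bigr)\leq G(A)=0$. Since $T-cP\succeq0$, Lemma~\ref{lem:basic}(a) gives $T=cP$. Taking traces yields $\lambda_1+\dots+\lambda_d=0$. Together with $\lambda_d\geq0$ and $t\geq0$, this forces $C=0$.
\end{proof}

\end{document}
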